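# Selecting high-order interactions without exhaustive search: randomly perturbed coefficient curves and dependent covariates with overlap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Transcriptional factors (TFs) regulate genes in groups. A functional response model can represent a group by a product term with a time-varying coefficient. However, $K$ candidate TFs give up to $K^q$ groups of size at most $q$, and penalized regression has to visit them all. Guarantees for faster searches rely on heredity assumptions or on a particular model for the covariates, usually independence.

**Results:** We give a procedure that relies on two different assumptions. First, each coefficient curve has an independent Gaussian perturbation of size $\rho$ in $d$ known temporal directions. Second, the covariates satisfy an overlap condition: in the binary case, each TF binds with probability in $[\eta,1-\eta]$ given the others. Their dependence is otherwise arbitrary and unknown. Suppose that the model has $s$ terms, the errors have conditional mean zero, the response has second moment at most $B^2$, and $d\ge\log_2q$. Then the procedure returns the oracle least squares estimator with probability at least $1-8\alpha$, from a number of genes polynomial in $s$, $\eta^{-q}$, $B/\rho$, $1/\alpha$ and $\log K$. Its running time is polynomial in the size of the data. Neither degree depends on $q$, and $s$ may far exceed the number of time points. For smaller $d$, including a scalar response, the exponent in the sample size is multiplied by $\lceil(\log_2q)/d\rceil$.

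**Conclusions:** Under these assumptions, with $\eta$ fixed and $s$, $B/\rho$ and $1/\alpha$ polynomial in $K$, interactions of order $O(\log K)$ can be selected exactly in polynomial time from $O(\log\log K)$ time points.

## 1 INTRODUCTION

A main purpose of a time course expression experiment is to learn which TFs drive a process and which of them act together. Wang, Chen and Li (2007) addressed the first question. They regressed expression curves on binding probabilities, selected the coefficient curves with a group version of the SCAD penalty of Fan and Li (2001), and obtained an oracle property. For the second question they suggested adding products of covariates to the model.

Statistically, sparsity makes the enlarged model manageable. The obstacle is computation, because the model has up to $K^q$ terms. For arbitrary coefficients this obstacle is believed to be real, even with independent covariates, since the problem contains that of learning sparse parities with noise (Section 4).

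One approach grows interactions from terms already selected (Bickel *et al.*, 2008; Hao and Zhang, 2014; Shah, 2016). Its guarantees assume heredity, or related conditions that make the lower-order terms stand out. Kong *et al.* (2017) avoid heredity in multi-response regression for pairwise interactions. Another approach exploits the law of the covariates. With independent covariates there are results for decision trees (Kalai *et al.*, 2009), sparse polynomials (Andoni *et al.*, 2014) and Boolean interactions (Behr *et al.*, 2022). Vector responses have also been used to learn two-layer networks, with Gaussian or symmetric inputs and at least as many outputs as hidden units (Bakshi *et al.*, 2019; Ge *et al.*, 2019).

Two results are closest to ours. Kocaoglu *et al.* (2014) learn $s$-term polynomials in the parity basis with randomly perturbed coefficients, under the uniform distribution, in time polynomial in $K$ and $2^s$. Chandrasekaran and Klivans (2025) learn arbitrary functions of $O(\log K)$ variables when the covariates form a Markov random field with a randomly perturbed external field.

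In this article, we show that with perturbed coefficients no model for the covariates is needed beyond overlap. Their law may even be too hard to estimate. The cost is polynomial in the number of terms, and all $K$ TFs may be relevant. We know of no earlier method that avoids an exponent growing with $q$ for this class of designs. Several of the results above allow worst-case coefficients, and ours does not.

The main device is a convex program that uses only the design. It builds a score vector for each candidate group, with two properties. The vector has positive inner product with every sufficiently common interaction that contains the group, although these interactions are unknown. At the same time, few of the vectors can have a large inner product with any one response. The first property keeps all parts of true interactions in the search, and the second keeps the search small.

Several ingredients come from earlier work. Pruning by a Bessel inequality underlies Kushilevitz and Mansour (1993) and sure screening (Fan and Lv, 2008). Joining surviving sets is the idea of Agrawal and Srikant (1994). Bühlmann *et al.* (2010) used random coefficients to exclude cancellation. Javanmard and Montanari (2014) computed score vectors from the design by convex programming, and our bound on sparse eigenvalues is that of d'Aspremont *et al.* (2007). Our feasibility proof uses sequential inverse probability weights (Robins *et al.*, 2000), which are related to the orthogonal basis of Heidari and Khardon (2025). Adding noise so that data can be reused follows Dwork *et al.* (2015) and Tian and Taylor (2018).

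Section 2 gives the model, and Section 3 gives the procedure and the two theorems. Section 4 applies them to three kinds of binding data, and Section 5 discusses limitations. Complete proofs follow in the Supplementary Materials.

## 2 FUNCTIONAL RESPONSE MODEL WITH TIME-VARYING INTERACTIONS

Let $Y_i(t)$ be the expression of gene $i=1,\dots,n$, observed at $T$ time points. For curves, write $\langle f,g\rangle=T^{-1}\sum_tf(t)g(t)$, with norm $\|\cdot\|$. For vectors indexed by genes, write $\langle y,z\rangle_n=n^{-1}\sum_iy_iz_i$, with norm $\|\cdot\|_n$.

Each of the $K$ TFs supplies $b$ covariates with values in $[0,1]$. Usually $b=1$. Taking $b=2$ allows both "bound" and "not bound" to enter an interaction. The covariate vectors $X_i$ are independent copies of a vector $X$.

Fix $2\le q\le K$. A set $A$ of covariates is *admissible* if $1\le|A|\le q$ and it contains at most one covariate from each TF. There are at most $Q=(bK)^q$ admissible sets. Put $x^A=\prod_{a\in A}x_a$ and $x^\emptyset=1$. The interaction model is

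$$Y_i(t)=\mu(t)+\sum_{j=1}^s\beta_j(t)X_i^{A_j}+\epsilon_i(t),\tag{1}$$

where $A_1,\dots,A_s$ are unknown, distinct admissible sets. Main effects correspond to singletons. The sets may intersect, and their subsets need not appear in the model.

For screening we allow the wider model

$$Y_i(t)=\sum_{j=1}^s\beta_j(t)h_j(X_i)+g_i(t),\qquad 0\le h_j(x)\le x^{A_j}.\tag{2}$$

The functions $h_j$ are fixed and unknown. For example, they may be products of linear splines $(x_a-t_a)_+$ with unknown knots $t_a\ge0$. The curves $g_i$ collect everything else, including noise, confounding and omitted effects. They may depend on the design and on each other, and need not have mean zero.

### 2.1 Conditions on the curves and the design

Let $e_1,\dots,e_d$ be known orthonormal curves, such as orthonormalized B-splines.

**(C1) Perturbed curves.** For arbitrary fixed curves $\beta_j^0$ and some $\rho>0$,
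$$\beta_j=\beta_j^0+\rho\sum_{l=1}^d\xi_{jl}e_l.$$
The $\xi_{jl}$ are independent standard normal variables, independent of $(X_i,g_i)_{i\le n}$.

**(C2) Scale.** For some $p>0$ and $B\ge\rho$, we have $Eh_j(X)\ge2p$ for all $j$, and $n^{-1}\sum_iE\|Y_i\|^2\le B^2$.

**(C3) Overlap.** There are an ordering of the TFs and numbers $\eta>0$ and $0\le\omega\le p/2^{q+4}$ such that, almost surely, every covariate $a$ satisfies
$$\pi_a:=P(X_a\le\omega\mid\text{covariates of all earlier TFs})\ge\eta.$$

Condition (C1) can be read as a random effects model, or as a smoothed analysis in the sense of Spielman and Teng (2004). The curves are drawn once and are shared by all genes. For binary covariates, (C3) with $\omega=0$ says that the earlier TFs never make binding nearly certain.

The procedure takes $s,q,\eta,p,\rho$ and $B$ as inputs. It does not use the ordering, $\omega$ or the $\pi_a$.

## 3 METHODS OF INTERACTION SELECTION

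### 3.1 Score vectors from the design

Fix $0<\alpha<1$ and set

$$R=\lceil\log_2q\rceil,\qquad m=\lceil R/d\rceil,\qquad\kappa=2(b/\eta)^q,\qquad\Lambda=\log(2qQ/\alpha),$$

$$\theta=\frac{\alpha p}{8sq^2\sqrt{\kappa\Lambda}},\qquad\nu_u=\rho\theta^u\quad(0\le u\le m),\qquad N=\Big\lceil\frac{B^2}{\alpha\nu_m^2}\Big\rceil.\tag{3}$$

Here $R$ is the number of rounds, $m$ is the largest number of times a temporal direction is used, and $N$ is the number of sets kept in a round.

Given a family $\mathcal C$ of admissible sets, we look for a matrix $\Phi$ with columns $\phi_A\in\mathbb R^n$, $A\in\mathcal C$, and a symmetric matrix $W$, such that

$$\frac1n\sum_{i=1}^nX_i^A(1-\Phi_{iA})_+\le\frac p2\qquad\text{for all }A\in\mathcal C,\tag{4}$$

$$\frac1n\Phi^\top\Phi\preceq\kappa I+W,\qquad\max_{A,A'}|W_{AA'}|\le\frac\kappa N.\tag{5}$$

These constraints are convex in $(\Phi,W)$ and do not involve the responses.

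Constraint (4) asks $\phi_A$ to be essentially at least one on the genes bound by all of $A$. Every interaction containing $A$ is supported on those genes. The entries at the other genes are free, and the program uses them to satisfy (5). That constraint bounds the Gram matrix of any $N$ columns by $2\kappa I$.

### 3.2 Algorithm

Start with the family $\mathcal C_1$ of all singletons. For $r=1,\dots,R$, write $r=(u-1)d+l$ with $1\le l\le d$, and carry out the following steps.

**Step 1:** Solve (4) and (5) for $\mathcal C_r$ by the deterministic method of Lemma 2. If it fails, stop and return an empty list.

**Step 2:** Let $y^{(l)}=(\langle Y_i,e_l\rangle)_{i\le n}$. Draw a fresh $w^{(r)}\sim\mathcal N(0,I_n)$ and compute
$$\tilde y^{(r)}=y^{(l)}+\nu_u\sqrt n\,w^{(r)},\qquad Z_A=\langle\phi_A,\tilde y^{(r)}\rangle_n\quad(A\in\mathcal C_r).$$

**Step 3:** Keep the $N$ sets with the largest $|Z_A|$, or all sets if there are fewer than $N$. Break ties in a fixed order.

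**Step 4:** Let $\mathcal C_{r+1}$ consist of the admissible unions $A\cup A'$ of kept sets, with $A=A'$ allowed.

The output is the list $\mathcal C_{R+1}$, which has at most $N^2$ members.

The candidates in a round, and hence its score vectors, depend on the responses examined earlier. This dependence could make the contributions of different interactions cancel. A new temporal direction prevents this, because its perturbations are independent of the earlier rounds. When a direction has to be reused, the noise added in Step 2 leaves part of its perturbation unrevealed.

### 3.3 Sure screening

Probabilities below refer to the data, the perturbations and the added noise. Running times count arithmetic operations and normal draws. The letter $C$ denotes absolute constants. Put

$$M=\Big(\frac{2b}\eta\Big)^q\,\frac{sB\log(eK)}{\alpha p\rho}.$$

**THEOREM 1.** *Assume Model (2) and (C1)–(C3), and let $n\ge\kappa^2N^2\Lambda$. Then:*

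1. *With probability at least $1-5\alpha$, the list $\mathcal C_{R+1}$ contains all of $A_1,\dots,A_s$.*
2. *The running time is bounded by a polynomial in $n$, $bK$ and $T$ whose degree is an absolute constant.*
3. *The required sample size and the length of the list are at most $M^{Cm}$. In particular, they are at most $M^C$ when $d\ge\log_2q$.*

### 3.4 Oracle property

Exact selection requires the terms to be identifiable. For this we return to Model (1), so that $h_j(x)=x^{A_j}$ and $g_i=\mu+\epsilon_i$.

**(C4)** We have $b=1$. The pairs $(X_i,\epsilon_i)$ are independent and identically distributed, with $E(\epsilon_i\mid X_i)=0$. For some $v>0$, each covariate has conditional variance at least $v$ given all the others, almost surely.

The errors may be heteroscedastic and correlated over time. Their law is unknown.

Let $\lambda=\alpha\rho/(5s)$ and $\mathcal L=\mathcal C_{R+1}\cup\{\emptyset\}$. Regress the $Y_i$ on $(X_i^A)_{A\in\mathcal L}$ by least squares, obtaining curves $\tilde\gamma_A$. Keep the intercept and the sets with $\|\tilde\gamma_A\|>\lambda$, and refit. Call the result $\hat\gamma$, with zero curves for the omitted sets. The same genes are used for screening and fitting.

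The *oracle estimator* is the least squares fit of Model (1) with $A_1,\dots,A_s$ known. Put
$$L=N^2+1,\qquad H=L(1+2v^{-1/2})^q.$$

**THEOREM 2.** *Assume Model (1) and (C1)–(C4), and let*
$$n\ge\frac{72H^4L^2B^2\Lambda}{\alpha\lambda^2}.\tag{6}$$
*The right side is at most $M^{Cm}v^{-2q}$. With probability at least $1-8\alpha$:*

1. *The selected sets are exactly $A_1,\dots,A_s$, and $\hat\gamma$ equals the oracle estimator.*
2. *$\hat\gamma$ is the unique minimizer of the one-step group SCAD criterion*
$$\frac1{2n}\sum_i\Big\|Y_i-\sum_{A\in\mathcal L}\gamma_AX_i^A\Big\|^2+\sum_{A\in\mathcal C_{R+1}}\mathrm{pen}'_\lambda(\|\tilde\gamma_A\|)\,\|\gamma_A\|.\tag{7}$$

Here $\mathrm{pen}'_\lambda$ is the SCAD derivative, which equals $\lambda$ on $[0,\lambda]$ and vanishes on $[3.7\lambda,\infty)$. The one-step criterion is due to Zou and Li (2008), and the last step of our proof follows Fan *et al.* (2014).

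Along any sequence of problems satisfying (6) with $\alpha\to0$, the estimator $\hat\gamma$ therefore has every limit law of the oracle estimator. Confidence intervals for $\beta_j(t)$ that are asymptotically valid when the groups are known remain so after the search.

## 4 APPLICATION TO BINDING DESIGNS

Throughout this section, assume (C1) and the bound on $E\|Y_i\|^2$ in (C2). Write $M_0=sB\log(eK)/(\alpha\rho)$.

**COROLLARY 1 (binding indicators).** *Assume Model (1) with errors as in (C4). Let $X\in\{0,1\}^K$ satisfy*
$$\eta\le P(X_k=1\mid\text{all other covariates})\le1-\eta\qquad\text{for all }k.\tag{8}$$
*Then the conclusions of Theorem 2 hold for $n\ge(M_0\eta^{-q})^{Cm}$.*

*Proof.* By iterated conditioning, (C2) holds with $p=\eta^q/2$, and (C3) holds with $\omega=0$. Condition (C4) holds with $v=\eta(1-\eta)$. Substitute these values and use $\eta\le1/2$. ∎

Suppose that $\eta$ is fixed, $q=O(\log K)$, and $M_0$ and $T$ are polynomial in $K$. Then the whole cost is $K^{O(1)}$ when $d\ge\log_2q$. For a scalar response ($T=d=1$) it is $K^{O(\log\log K)}$. Exhaustive search at order $q\asymp\log K$ costs $K^{\Theta(\log K)}$.

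Condition (8) is the unbiasedness condition of Klivans and Meka (2017). It holds for Markov random fields of bounded width. It holds for any mixture of regulatory modules within which TFs bind independently with probabilities in $[\eta,1-\eta]$. It also holds for a vector obtained from an arbitrary one by flipping each coordinate independently with probability $\eta$. For instance, one covariate may be a noisy parity of an unknown set of the others. Estimating the $\pi_a$ would then amount to learning parity with noise.

**COROLLARY 2 (binding probabilities).** *Assume Model (1) with errors as in (C4). Suppose that each coordinate of $X\in[0,1]^K$ has conditional density at least $c>0$ on $[0,1]$ given the others. Then the conclusions of Theorem 2 hold for $n\ge\{M_0(2/c)^{q^2}\}^{Cm}$.*

*Proof.* Each conditional mean is at least $c/2$, and each conditional variance is at least $c/12$. Take $p=(c/2)^q/2$, $\omega=p/2^{q+4}$, $\eta=c\omega$ and $v=c/12$. ∎

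**COROLLARY 3 (regulatory logic).** *Let $X$ be binary and satisfy (8) with conditioning on the earlier covariates only, as in Santha and Vazirani (1986). Let $Y_i-g_i$ be a sum of regression trees of depth between $1$ and $q$, with $s$ nonempty leaves in all and leaf curves $\beta_j$. If $n\ge(M_0\eta^{-q})^{Cm}$, then with probability at least $1-5\alpha$ the algorithm lists the defining conjunction of every leaf. The list has length at most $(M_0\eta^{-q})^{Cm}$.*

*Proof.* Use the two covariates $X_k$ and $1-X_k$ for each TF. Apply Theorem 1 with $b=2$, $\omega=0$ and $p=\eta^q/2$. ∎

Neither of the two main assumptions can simply be removed. Without overlap, each of $q$ covariates could be copied $\lfloor K/q\rfloor$ times. Then $\lfloor K/q\rfloor^q$ different sets produce identical data, and no short list can reliably contain the true one.

Without perturbation, take $X$ uniform on $\{0,1\}^K$ and a set $S$ of size $q$. Let $Y_i$ equal
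$$e_1\prod_{k\in S}(1-2X_{ik})=e_1\sum_{A\subseteq S}(-2)^{|A|}X_i^A,$$
with its sign reversed independently with probability $1/4$. This is Model (1) with $s=2^q-1$, $B=1$ and $\|\beta_j\|\ge1$. Selecting its terms solves the sparse parity problem with noise. The known algorithms for that problem take time $K^{\Omega(q)}$ for $q=O(\log K)$ (see Valiant, 2015), and statistical query algorithms cannot do better (Blum *et al.*, 1994).

## 5 CONCLUSIONS AND DISCUSSION

We have shown that cooperating groups of TFs can be found without enumerating the groups and without modeling the dependence among TFs. The requirements are overlap in the design and a random perturbation of the coefficient curves. Screening tolerates any additional effects of bounded second moment that are independent of the perturbation. When the interaction model is correct and (C4) holds, one group SCAD step gives the oracle estimator.

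The time course plays a computational role in this analysis. Each additional perturbed temporal direction doubles the interaction order that can be reached with the same exponent. We have not proved that these directions are necessary. Whether the exponent $O(\log q)$ for a scalar response can be made constant is open.

The results are theoretical, and no simulations or data analyses are reported. The polynomials have large degree, and the constants in (3) are not proposed for use with a few hundred genes. The sample size grows exponentially with $q$. Some such growth is unavoidable, since under the uniform design a term of order $q$ is active in a fraction $2^{-q}$ of the genes. The exponent $q^2$ in Corollary 2 may be improvable.

## SUPPLEMENTARY MATERIALS

We use the following consequences of (3): $\kappa\ge2$, $\Lambda\ge1$, $\theta\le1/2$, and
$$N\ge\theta^{-2}\ge\max\{\kappa,\ 8/p,\ s/(\alpha p^2)\}.$$

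### S1 Existence and computation of the score vectors

**LEMMA 1.** *Assume (C3) and $n\ge\kappa^2N^2\Lambda$. With probability at least $1-\alpha$ over the design, there are $\Phi^*$ and a symmetric $W^*$, indexed by all admissible sets, such that $|\Phi^*_{iA}|\le\kappa/2$ and*
$$\frac1n\sum_iX_i^A(1-\Phi^*_{iA})_+\le\frac p4,\qquad\frac1n\Phi^{*\top}\Phi^*\preceq\frac\kappa2I+W^*,\qquad|W^*_{AA'}|\le\frac\kappa{2N}.$$

*Proof.* Define functions of $X$ by
$$D_a=1-\frac{1\{X_a\le\omega\}}{\pi_a},\qquad\psi_A=\prod_{a\in A}D_a,\qquad\psi_\emptyset=1.$$
Then $|D_a|\le1/\eta$. Conditionally on the covariates of the earlier TFs, $D_a$ has mean zero, second moment $(1-\pi_a)/\pi_a\le1/\eta$, and absolute mean $2(1-\pi_a)\le2$.

We claim that, for real coefficients indexed by sets with at most one covariate from each TF,
$$E\Big(\sum_Ac_A\psi_A\Big)^2\le\sum_A(b/\eta)^{|A|}c_A^2.\tag{9}$$
We use induction on the number of TFs, the case of no TFs being trivial. Write the sum as $G_0+\sum_aD_aG_a$. Here $a$ runs over the $b$ covariates of the last TF, and $G_0$ and the $G_a$ are sums of the same form in the earlier TFs. Given the earlier TFs, the cross term with $G_0$ has mean zero. The Cauchy–Schwarz inequality then gives
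$$E\Big(G_0+\sum_aD_aG_a\Big)^2\le EG_0^2+E\Big[\sum_aD_a^2\sum_aG_a^2\Big]\le EG_0^2+\frac b\eta\sum_aEG_a^2.$$
The induction hypothesis yields (9). Consequently the matrix $\Gamma=(E\psi_A\psi_{A'})$, indexed by admissible sets, satisfies $\Gamma\preceq(\kappa/2)I$.

Put $\Phi^*_{iA}=\psi_A(X_i)$ and $W^*=\Phi^{*\top}\Phi^*/n-\Gamma$. We have $|\psi_A|\le\eta^{-q}\le\kappa/2$. By Hoeffding's inequality,
$$P\{|W^*_{AA'}|>\kappa/(2N)\}\le2\exp\{-2n/(\kappa N)^2\}\le2e^{-2\Lambda}.$$

Next consider $U_A=X^A(1-\psi_A)_+$, which lies in $[0,\kappa]$. If $X_a>\omega$ for all $a\in A$, then $\psi_A=1$ and $U_A=0$. Otherwise $X^A\le\omega$. Iterated conditioning gives $E|\psi_A|\le2^q$, so
$$EU_A\le\omega(1+2^q)\le p/8.$$
By Hoeffding's inequality and $N\ge8/p$, the sample mean of $U_A$ exceeds $p/4$ with probability at most $\exp\{-np^2/(32\kappa^2)\}\le e^{-2\Lambda}$.

The total failure probability is at most $3Q^2e^{-2\Lambda}\le\alpha$. ∎

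**LEMMA 2.** *There is a deterministic method, running in time polynomial in $n$ and $|\mathcal C|$, that on the event of Lemma 1 solves (4) and (5) for every family $\mathcal C$ of admissible sets, given the values $X_i^A$.*

*Proof.* Constraint (4) is convex. By Schur complementation, the matrix inequality in (5) is equivalent to
$$\begin{pmatrix}nI&\Phi\\ \Phi^\top&\kappa I+W\end{pmatrix}\succeq0.$$
The feasible set is therefore convex and has a polynomial-time separation oracle. It is bounded, since $|\Phi_{iA}|\le\sqrt{2\kappa n}$ and $|W_{AA'}|\le\kappa$.

Restrict $(\Phi^*,W^*)$ to $\mathcal C$ and change every entry by at most
$$\delta_0=\min\{p/4,\ 1/N,\ 1/(8|\mathcal C|)\},$$
keeping $W$ symmetric. Constraint (4) and the entrywise bound in (5) still hold. The matrix $\Phi^\top\Phi/n-W$ changes in operator norm by at most
$$|\mathcal C|(\kappa\delta_0+\delta_0^2+\delta_0)\le(\kappa+2)/8\le\kappa/2,$$
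so the matrix inequality also holds. Thus the feasible set contains a ball of radius $\delta_0$.

Given a separation oracle and known inner and outer radii, the ellipsoid method finds a point of a convex set in time polynomial in the dimension and the logarithm of the ratio of the radii (Grötschel *et al.*, 1988). We run it for that long and report failure if it finds no point. Since $\kappa$, $N$ and $1/p$ are at most $n$, the time is as stated. ∎

### S2 Proof of Theorem 1

Write $h_j$ also for the vector $(h_j(X_i))_{i\le n}$. Let $\Omega$ be the event that the conclusion of Lemma 1 holds and $\langle h_j,1\rangle_n\ge p$ for all $j$. By Hoeffding's inequality and $n\ge s/(\alpha p^2)$,
$$P(\Omega^c)\le\alpha+se^{-2np^2}\le2\alpha.$$
The event $\Omega$ depends only on the design. On $\Omega$, Step 1 succeeds in every round. Put
$$\tau_u=4\nu_u\sqrt{\kappa\Lambda}.$$

*The sets that must survive.* For each $j$ we fix partitions $\mathcal P_{j,R+1},\dots,\mathcal P_{j,1}$ of $A_j$. Let $\mathcal P_{j,R+1}=\{A_j\}$. Obtain $\mathcal P_{j,r}$ from $\mathcal P_{j,r+1}$ by cutting each part with more than one element into two parts whose sizes differ by at most one.

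Parts of $\mathcal P_{j,r}$ have size at most $2^{r-1}$, so $\mathcal P_{j,1}\subseteq\mathcal C_1$. If all parts of $\mathcal P_{j,r}$ are kept in round $r$, then $\mathcal P_{j,r+1}\subseteq\mathcal C_{r+1}$. There are at most $sqR\le sq^2$ triples $(j,r,A)$ with $r\le R$ and $A\in\mathcal P_{j,r}$.

*Every set with a large score is kept.* By (C2) and Markov's inequality, with probability at least $1-\alpha$,
$$\max_l\|y^{(l)}\|_n^2\le\frac1n\sum_i\|Y_i\|^2\le B^2/\alpha.\tag{10}$$

In round $r$, the vector $w^{(r)}$ is independent of the design, of $\mathcal C_r$ and of $\Phi$. Given these, its contribution to $Z_A$ is centered normal with variance $\nu_u^2\|\phi_A\|_n^2\le2\kappa\nu_u^2$. This contribution exceeds $\tau_u/2$ in absolute value with probability at most $2e^{-\Lambda}$. Hence on $\Omega$, outside an event of probability at most $2RQe^{-\Lambda}\le\alpha$,
$$|Z_A-\langle\phi_A,y^{(l)}\rangle_n|\le\tau_u/2\qquad\text{in all rounds and for all candidates}.\tag{11}$$

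Suppose that (10) and (11) hold, and that in some round there are $N$ candidates with $|Z_A|>\tau_u$. By (5), the Gram matrix of their score vectors has largest eigenvalue at most $\kappa+N(\kappa/N)=2\kappa$. Summing over these candidates,
$$\frac{N\tau_u^2}4<\sum_A\langle\phi_A,y^{(l)}\rangle_n^2\le\frac{2\kappa B^2}\alpha.$$
This gives $N<B^2/(2\alpha\Lambda\nu_u^2)$, which contradicts (3) because $\nu_u\ge\nu_m$. So fewer than $N$ candidates have $|Z_A|>\tau_u$, and all of them are kept.

*Parts of true interactions have large scores.* Fix a triple $(j,r,A)$, write $r=(u-1)d+l$, and put $\zeta=\rho\xi_{jl}$. Let $\mathcal F$ be the $\sigma$-field generated by

- $(X_i,g_i)_{i\le n}$;
- all $\xi_{j'l'}$ with $(j',l')\ne(j,l)$;
- $\tilde y^{(1)},\dots,\tilde y^{(r-1)}$ and $w^{(r)}$.

The algorithm sees the responses only through the $\tilde y$'s. Hence $\Omega$, $\mathcal C_r$ and the score vectors of round $r$ are $\mathcal F$-measurable.

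We first find the law of $\zeta$ given $\mathcal F$. Earlier rounds in directions other than $e_l$ do not involve $\zeta$, by orthogonality. There are $u-1$ earlier rounds in direction $e_l$. After subtracting terms determined by the first two items above, they reveal
$$\zeta h_j+\nu_{u'}\sqrt n\,w,\qquad u'=1,\dots,u-1,$$
each with its own independent standard normal vector $w$. Since $\zeta\sim\mathcal N(0,\nu_0^2)$ and $\|h_j\|_n\le1$, the conditional law of $\zeta$ is normal with precision
$$\frac1{\nu_0^2}+\sum_{u'=1}^{u-1}\frac{\|h_j\|_n^2}{\nu_{u'}^2}\le\frac1{(1-\theta^2)\nu_{u-1}^2}\le\frac4{3\nu_{u-1}^2}.$$
Its density is therefore at most $\sqrt{2/(3\pi)}\,/\nu_{u-1}\le1/(2\nu_{u-1})$.

On $\Omega\cap\{A\in\mathcal C_r\}$, the score $Z_A$ equals an $\mathcal F$-measurable term plus $\zeta\langle\phi_A,h_j\rangle_n$. Because $A\subseteq A_j$, we have $0\le h_j(X_i)\le X_i^A$. Constraint (4) then gives
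$$\langle\phi_A,h_j\rangle_n=\langle1,h_j\rangle_n-\langle1-\phi_A,h_j\rangle_n\ge p-\frac1n\sum_iX_i^A(1-\Phi_{iA})_+\ge\frac p2.$$
So $|Z_A|\le\tau_u$ confines $\zeta$ to an $\mathcal F$-measurable interval of length at most $4\tau_u/p$. It follows that
$$P(\Omega,\ A\in\mathcal C_r,\ |Z_A|\le\tau_u)\le\frac{2\tau_u}{p\nu_{u-1}}=\frac{8\theta\sqrt{\kappa\Lambda}}p=\frac\alpha{sq^2}.$$
The sum over all triples is at most $\alpha$.

*Conclusion.* The exceptional events have total probability at most $5\alpha$. Outside them, induction on $r$ shows that every part of every $\mathcal P_{j,r}$ is a candidate in round $r$, has $|Z_A|>\tau_u$, and is kept. Hence $A_j\in\mathcal C_{R+1}$ for all $j$, which is part 1.

Each candidate family has at most $\max(bK,N^2)\le\max(bK,n)$ members, and $R\le K$. Part 2 follows from Lemma 2.

Finally, each of $s$, $q$, $\kappa$, $\Lambda$, $1/p$, $1/\alpha$ and $B/\rho$ is at most $M^C$. Thus $\theta^{-1}\le M^C$ and $N\le M^{Cm}$, which gives part 3. ∎

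### S3 Proof of Theorem 2

The list is chosen from the data, so we need an eigenvalue bound that holds for all short lists.

**LEMMA 3.** *Assume the variance bound in (C4). Let $\mathcal L$ be any family of at most $L$ sets of size at most $q$, and let $F(x)=\sum_{A\in\mathcal L}c_Ax^A$. Then*
$$\sum_A|c_A|\le H\{EF(X)^2\}^{1/2}.$$

*Proof.* Write $\partial_D$ for the mixed derivative in the variables of $D$. A multilinear polynomial $G$ is affine in $x_k$, with a slope $\partial_kG$ that does not depend on $x_k$. Conditioning on the other covariates gives $EG^2\ge vE(\partial_kG)^2$. By iteration,
$$E(\partial_DF)^2\le v^{-|D|}EF^2.$$

Expand $\partial_AF$ about an arbitrary point $x$ and evaluate at zero:
$$c_A=\partial_AF(0)=\sum_{D\supseteq A}(-1)^{|D\setminus A|}x^{D\setminus A}\,\partial_DF(x).$$
Substitute $x=X$, and take absolute values and expectations. The derivative $\partial_DF$ vanishes unless $D$ is contained in a member of $\mathcal L$, and each $D$ has $2^{|D|}$ subsets. Hence
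$$\sum_A|c_A|\le\sum_{S\in\mathcal L}\sum_{D\subseteq S}(2v^{-1/2})^{|D|}(EF^2)^{1/2}\le L(1+2v^{-1/2})^q(EF^2)^{1/2}.\qquad∎$$

Since $\kappa\le N$ and $\lambda\le B$, condition (6) implies both $n\ge\kappa^2N^2\Lambda$ and $n\ge4H^4\Lambda$. By Theorem 1, the list contains the true model with probability at least $1-5\alpha$. We add three events, each failing with probability at most $\alpha$. Maxima below run over all admissible sets and the empty set.

*Size of the curves.* The variable $\langle\beta_j,e_1\rangle$ has density at most $1/(2\rho)$. Hence $P(\|\beta_j\|<5\lambda)\le5\lambda/\rho=\alpha/s$. So with probability at least $1-\alpha$,
$$\min_j\|\beta_j\|\ge5\lambda.\tag{12}$$

*The Gram matrix.* By Hoeffding's inequality,
$$\max_{A,A'}\Big|\frac1n\sum_iX_i^AX_i^{A'}-EX^AX^{A'}\Big|\le\frac1{2H^2},$$
except with probability at most $2(Q+1)^2e^{-n/(2H^4)}\le8Q^2e^{-2\Lambda}\le\alpha$. On this event, Lemma 3 shows that for every family of at most $L$ sets,
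$$\frac1n\sum_i\Big(\sum_Ac_AX_i^A\Big)^2\ge\frac{(\sum_A|c_A|)^2}{2H^2}\ge\frac{\sum_Ac_A^2}{2H^2}.\tag{13}$$

*The errors.* We use Nemirovski's inequality (Bühlmann and van de Geer, 2011, Lemma 14.24). It states that independent centered vectors $V_i\in\mathbb R^J$, $J\ge3$, satisfy
$$E\max_k\Big(\sum_iV_{ik}\Big)^2\le8\log(2J)\,E\max_k\sum_iV_{ik}^2.$$
The errors are uncorrelated with the regression function, so $E\|\epsilon_i\|^2\le B^2$. Apply the inequality to $V_{iA}=X_i^A\epsilon_i(t)$ at each time point, and average over $t$. Since $\log(2Q+2)\le\Lambda$, we obtain
$$E\max_A\Big\|\frac1n\sum_iX_i^A\epsilon_i\Big\|^2\le\frac{8\Lambda B^2}n.$$
By Markov's inequality and (6), with probability at least $1-\alpha$,
$$\max_A\Big\|\frac1n\sum_iX_i^A\epsilon_i\Big\|\le\delta:=B\sqrt{\frac{8\Lambda}{\alpha n}}\le\frac\lambda{3H^2L}.\tag{14}$$

*Selection.* Work on the intersection of these events, which has probability at least $1-8\alpha$. Let $\gamma^*$ denote the true curves, with $\gamma^*_\emptyset=\mu$ and zeros outside the model. By (13) and (14), the least squares fit $\gamma$ on any subfamily of $\mathcal L$ containing the true model satisfies
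$$\sum_A\|\gamma_A-\gamma_A^*\|\le\sqrt L\Big(\sum_A\|\gamma_A-\gamma^*_A\|^2\Big)^{1/2}\le2H^2L\delta\le\frac{2\lambda}3.\tag{15}$$
Apply this to $\tilde\gamma$ and use (12). We get $\|\tilde\gamma_A\|<\lambda$ for sets outside the model and $\|\tilde\gamma_{A_j}\|>4\lambda$ for all $j$. This proves part 1.

*The SCAD step.* The weights in (7) are now zero on the true model and equal to $\lambda$ elsewhere. At the oracle estimator, the gradient of the squared error term vanishes on the true model. For any other $A\in\mathcal L$, by (14) and (15), its norm is at most
$$\Big\|\frac1n\sum_iX_i^A\epsilon_i\Big\|+\sum_{A'}\|\hat\gamma_{A'}-\gamma^*_{A'}\|\le\frac\lambda3+\frac{2\lambda}3=\lambda.$$
The oracle estimator thus satisfies the optimality conditions for (7). The criterion is strictly convex by (13), which proves part 2.

The bound $M^{Cm}v^{-2q}$ on (6) follows from $N\le M^{Cm}$, $H^4\le81^qL^4v^{-2q}$ and $2^q\le M$. ∎
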